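# How Much Reordering Does a Fair ROC Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies post-processing that makes a score fair at every threshold, in the sense of the $\varepsilon_1$-Equalized ROC criterion of Vummintala, Das and Gujar. A group's ROC curve moves only if its members are reordered or tied. We ask how much of this is unavoidable when the groups' curves are already within a small distance $\delta$. At one threshold, changing an $O(\delta)$ fraction of decisions suffices. For a tie-free score that is exactly fair at all thresholds, we prove that the worst-case fraction of same-group pairs that must be reversed is $\Theta(\sqrt\delta)$. If the AUC may drop by only $O(\delta)$, a constant fraction must be reversed, however small $\delta$ is. If ties are allowed, the best simultaneous bound on reversals and AUC loss is $\Theta(\delta^{2/3})$. These are cases of one theorem, which determines up to constant factors the worst-case trade-off among reversals, ties and AUC loss, for every target $\varepsilon<\delta$. The upper bounds are constructive. They allow any number of groups, and ROC curves that intersect or are not concave.

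## 1 Introduction

Scores used in lending, admissions and hiring are often built before anyone has chosen a cut-off. Vummintala, Das and Gujar [1] therefore ask that the error rates of the protected groups be within $\varepsilon$ of each other at every threshold. Their algorithm, FROC, transports the upper ROC curve towards the lower one and measures the price in AUC.

**Reordering as a Cost.** An ROC curve depends only on how a group's members are ranked. Transporting it means that some people are overtaken by, or tied with, members of their own group who had lower scores. Such changes are hard to justify to the people concerned [6], and AUC does not count them.

**Fairness and Order Trade-offs.** One might expect that moving a curve by $\delta$ disturbs about a $\delta$ fraction of the ranking. This is false. The post-processor cannot see labels, so swapping two people with similar risk barely moves the curve. It must either swap many similar people or move a few people a long way, and the second option costs AUC.

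**Our Approach:** We cut the score range into blocks and set aside a small random *reserve* of people, who correct the error rates at the block ends. Inside a block we exchange people between adjacent cells, at places where the curve bends enough for this to be effective. For the lower bound, we show that the total variation of the change in an ROC curve is controlled by reversals and AUC loss. We then use two curves whose gap oscillates.

**Our Contributions:**

- We determine, up to constants, which budgets for reversals, ties and AUC loss suffice to reduce a disparity $\delta$ to $\varepsilon$ (Theorem 4.4).
- We give a post-processing algorithm that attains this trade-off, with constants independent of the number of groups and the base rates (Theorems 4.1 and 4.2).
- We prove matching lower bounds for two groups with concave ROC curves. They apply to retrained models as well (Theorem 4.3).
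- We show that leaving the lower curve in place, as FROC does, can force a single fair score to reverse a constant fraction of pairs (Corollary 4.7).

### 1.1 Related Work

**Fairness at all thresholds.** Hardt, Price and Srebro [2] introduced equalized odds and its enforcement by randomization. Vogel, Bellet and Clémençon [5] impose ROC constraints during training. Kwegyir-Aggrey et al. [4] reduce threshold-averaged disparities by optimal transport. Demographic parity can be reached by monotone maps [9], and the method of Cui et al. [8] for cross-group AUC also preserves the order within groups. Order-preserving maps cannot bring distinct ROC curves together.

**Post-processing with few changes.** The closest work is that of Nandy et al. [3]. They obtain equalized odds at all thresholds by randomizing between score bins, and minimize the average score movement with a linear program; see also [12]. Our graded repairs belong to this family of bin randomizations. Jiang and Dobriban [7] seek few interventions at a single operating point. Goethals, Favier and Calders [6] measure within-group reranking empirically with Kendall's tau. Since one kernel must move both class-conditional laws, our problem is a form of simultaneous transport [10]. To our knowledge, no earlier work determines the necessary reordering as a function of the initial disparity.

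## 2 Preliminaries

### 2.1 Scores, ROC Curves and AUC

Let $Y\in\{0,1\}$ be the label and $A$ a protected attribute with finitely many values. Each pair $(a,y)$ has positive probability. For a score $s$, the operating point of group $a$ at threshold $t$ is
$$z^a_s(t)=\big(\mathbb P(s\ge t\mid A=a,Y=0),\ \mathbb P(s\ge t\mid A=a,Y=1)\big).$$
These points trace the group's ROC curve $(x,y)$, with jumps filled by straight segments. Its area is $\mathrm{AUC}^a_s=\int y\,dx$.

**Lemma 2.1.** *Consider two continuous nondecreasing curves from $(0,0)$ to $(1,1)$ with a common parameter. If each coordinate differs by at most $d$ throughout, their areas differ by at most $2d$.*

Indeed, $\int y\,dx-\int y'\,dx'=\int(y-y')\,dx-\int(x-x')\,dy'$.

### 2.2 Fairness in Classification

**Definition 2.1 ($\varepsilon_1$-Equalized ROC [1]).** The *disparity* of $s$ is $\sup_t\max_{a,b}\|z^a_s(t)-z^b_s(t)\|_1$. We call $s$ *$\varepsilon$-fair* if its disparity is at most $\varepsilon$.

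Groups are compared at the same threshold, as in the algorithm and Appendix B of [1]. By taking limits and using convexity, the bound also holds for the rules $s>t$ and along the filled jumps.

### 2.3 Problem Formulation

A *repair* of $s$ is a real-valued score $h=h(s,A,\xi)$, where $\xi$ is randomness independent of $(s,A,Y)$. Let $(s,h)$ and $(s',h')$ belong to two independent members of group $a$, and write $\mathbb P_a$ for their joint law.

**Definition 2.2 (Costs).** The *reversals*, *ties* and *AUC loss* of $h$ are
$$R=\max_a\mathbb P_a\big((s-s')(h-h')<0\big),\qquad T=\max_a\mathbb P_a(h=h'),\qquad L=\max_a\big(\mathrm{AUC}^a_s-\mathrm{AUC}^a_h\big).$$

Fix $\gamma\in(0,1/4]$. Let $\mathcal S_\delta$ be the class of $\delta$-fair scores that have no atoms given $(A,Y)$ and have $\mathrm{AUC}^a_s\ge\frac12+\gamma$ in every group. The class ranges over all populations. Throughout,
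$$0\le\varepsilon<\delta,\qquad \Delta=\delta-\varepsilon,\qquad \theta=\Delta/\delta .$$
Constants in $O$, $\Omega$, $\Theta$ and $\gtrsim$ depend only on $\gamma$.

**Definition 2.3.** A budget $(r,\tau,\ell)$ is *sufficient* if every $s\in\mathcal S_\delta$ has an $\varepsilon$-fair repair with $R\le r$, $T\le\tau$ and $L\le\ell$.

Our goal is to find the sufficient budgets.

## 3 Our Approach

### 3.1 The Reference Curve

Within a group, the *vector* of an event is $(x,y)$, its probabilities given $Y=0$ and given $Y=1$. We write it as $\langle u,v\rangle$, where $u=(x+y)/2$ and $v=(y-x)/2$. Then $|v|\le u$, and the whole group has vector $\langle1,0\rangle$. In general $\|(x,y)\|_1=2\max(|u|,|v|)$, and an ROC curve has area $\frac12+2\int v\,du$.

Let $U\in[0,1]$ be a person's rank, counted from the top, under the equal-weight mixture of the laws of $s$ given $(A,Y)$. Almost surely, $U$ orders people exactly as $-s$ does. Let $z_a(u)$ be the vector of $\{U\le u\}$ in group $a$. The average of these curves over the groups is the *reference curve*
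$$\bar z(u)=\langle u,f(u)\rangle,$$
where $f$ is 1-Lipschitz and $f(0)=f(1)=0$.

Put $e_a=z_a-\bar z$. Then $e_a(0)=e_a(1)=0$ and $\|e_a\|_1\le\delta$, so both rotated coordinates of $e_a$ are at most $\delta/2$ in absolute value. For every interval $I$,
$$\mathbb P(U\in I\mid A=a,Y=y)\le2|I|+2\delta.\tag{1}$$

### 3.2 Piece-wise Linear Approximation

**Definition 3.1 (Layout).** A *layout* is a set of cuts $0=u_0<\dots<u_n=1$, some of which are *anchors* $0=b_0<\dots<b_K=1$. The other cuts are *inner*. Consecutive cuts bound a *cell*, and consecutive anchors bound a *block*. We write $w$ for the largest block length and $P$ for the linear interpolant of $f$ at the cuts.

The *height* of a cut is the amount by which its point on the graph of $f$ lies above the chord joining the points of its two neighbours. A layout is *$\lambda$-exposed* if every inner cut has height at least $\lambda$. With no inner cuts, we take $\lambda=\infty$.

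**Lemma 3.1.** *For every integer $k\ge1$:*

1. *There is a layout with no inner cuts, $K=k+1$, $w\le1/k$ and $\int(f-P)\le1/k^2$.*
2. *For every $\lambda>0$ there is a $\lambda$-exposed layout with $K=k$, $w=1/k$ and $\int(f-P)\le4\lambda$.*

### 3.3 Transporting ROCs

Fix a layout and a group $a$, and set $\rho=3K\Delta/\gamma$.

**Definition 3.2 (Reserve).** Since $\mathrm{AUC}^a_s-\frac12=\int(y-x)\,dx\ge\gamma$, some threshold has $y-x\ge\gamma$. It splits the group into an upper and a lower class, with vectors $q^+=\langle u^*,v^*\rangle$ and $q^-=\langle1-u^*,-v^*\rangle$, where $v^*\ge\gamma/2$. For block $j$, define $d_j$ and its coefficients $d_j^\pm$ by
$$d_j=-(1-\rho)\,\theta\,\big(e_a(b_j)-e_a(b_{j-1})\big)=d_j^+q^++d_j^-q^- ,$$
and put $\pi_j^\pm=1/K+d_j^\pm/\rho$.

**Definition 3.3 (Exchange).** Let $g_i=z_a(u_i)-z_a(u_{i-1})$ be the vector of cell $i$. For an inner cut $u_i$ in block $j$, define $c_i$ and its coefficients $\alpha_i,\beta_i$ by
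$$c_i=\theta\big(e_a(b_j)-e_a(u_i)\big)-\langle0,2\Delta\rangle=\alpha_ig_{i+1}-\beta_ig_i .$$
At an anchor, set $\alpha_i=\beta_i=0$ and $c_i=0$.

**Algorithm 1 (Reserve and Exchange).** For a member of group $a$ in cell $i$:

1. With probability $\rho$, put the person in the reserve. Choose block $j$ with probability $\pi_j^\pm$, according to the person's class, and assign the index of that block's first cell as the grade.
2. Otherwise assign grade $i-1$ with probability $\alpha_{i-1}$, grade $i+1$ with probability $\beta_i$, and grade $i$ with the remaining probability.
3. Output $h=-\text{grade}$.

### 3.4 Obtaining a Score Without Ties

**Algorithm 2.** Given an integer $k$:

1. Run Algorithm 1 with target disparity $0$, on the layout of Lemma 3.1(2) with $\lambda=16\delta$.
2. Draw $V$ uniformly from the cell whose index is the assigned grade.
3. Output $h=-V$ with probability $\theta$, and $h=-U$ otherwise.

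## 4 Theoretical Analysis

### 4.1 Upper Bounds

**Theorem 4.1 (Grades).** *Let $s\in\mathcal S_\delta$. Suppose the layout is $\lambda$-exposed with $\lambda\ge16\delta$, and $\rho\le1$. Then Algorithm 1 is well defined and its output is $\varepsilon$-fair, with*
$$R=O(\rho+w\Delta/\lambda),\qquad T=O(\rho+w+\delta),\qquad L\le2\int(f-P)+O(\rho+\delta).$$

With two blocks that meet at a prescribed threshold, only the reserve can change decision. So a single threshold can be repaired by changing an $O(\Delta)$ fraction of decisions.

**Theorem 4.2 (No ties).** *Let $s\in\mathcal S_\delta$ and $1\le k\le\gamma/(3\delta)$. The output of Algorithm 2 is $\varepsilon$-fair, with*
$$T=0,\qquad R=O(\theta/k+k\Delta),\qquad L=O(k\Delta).$$

### 4.2 Lower Bound

**Theorem 4.3.** *There are absolute constants $C_0,c_0>0$ with the following property. For every integer $N\ge1$ and every $\kappa$ with $C_0\delta N^2\le\kappa\le1$, there is a score in $\mathcal S_\delta$ for which every $\varepsilon$-fair repair has $L\ge3\Delta/40$ and satisfies at least one of*

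- *(a) $N\Delta\le12\kappa R+192\min(R,L)$;*
- *(b) $T\ge c_0/N$ and $L\ge c_0\kappa/N^2$.*

*The instance has two groups, base rates $1/2$ and concave ROC curves. If $\varepsilon\le\delta/4$, one curve can be taken nowhere below the other, with $N\Delta/4$ in place of $N\Delta$ in (a).*

In this instance the score is the only feature, and it ranks each group optimally. Every retrained model is therefore a repair and obeys the same bound.

### 4.3 The Optimal Trade-off

Write $\mu=\min(r,\ell)$. Call a budget *adequate* if $\mu\ge\Delta$ and at least one of the following holds:
$$\text{(I)}\quad r\mu\ge\frac{\Delta^2}{\delta};\qquad\qquad\text{(II)}\quad\tau\mu\ge\Delta,\quad \ell\ge\delta,\quad r\ell\mu\ge\Delta^2 .$$

**Theorem 4.4 (Main theorem).** *There are $C,\delta_0,\ell_0>0$, depending only on $\gamma$, such that for all $0\le\varepsilon<\delta\le\delta_0$ and $r,\tau,\ell\in[0,1]$:*

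1. *If $(r,\tau,\ell)$ is adequate, then $(Cr,C\tau,C\ell)$ is sufficient.*
2. *If $(r,\tau,\ell)$ is sufficient and $\ell\le\ell_0$, then $(Cr,C\tau,C\ell)$ is adequate.*

Some restriction on $\ell$ is needed in part 2, because a constant score is fair and reverses no pair. The corollaries below concern the worst case over $\mathcal S_\delta$, for small $\delta$.

**Corollary 4.5 (Rankings).** *Among tie-free $\varepsilon$-fair repairs, the least achievable $R$ is*
$$\Theta\!\left(\frac{\delta-\varepsilon}{\sqrt\delta}\right).$$
*The same holds for $R+T$ among all $\varepsilon$-fair repairs. If a tie-free repair must also have $L\le\ell$, where $C\Delta\le\ell\le\Delta/\sqrt\delta$, the least achievable $R$ is $\Theta\big(\Delta^2/(\delta\ell)\big)$.*

**Corollary 4.6 (Grades).** *Let $\varepsilon\le\delta/2$ and allow ties. The least achievable $\max(R,L)$ is $\Theta(\delta^{2/3})$. It is attained with $O(\delta^{-1/3})$ grades, and attaining it requires $T=\Omega(\delta^{1/3})$.*

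In both settings, halving the disparity is as costly, up to constants, as removing it. The next result concerns repairs whose AUC loss has the smallest possible worst-case order, $\Delta$.

**Corollary 4.7 (Preserving AUC).** *For every $c_1\ge1$ there is $c_2>0$ such that, for all small enough $\delta$, some score in $\mathcal S_\delta$ forces $R\ge c_2(1-\varepsilon/\delta)$ for every $\varepsilon$-fair repair with $L\le c_1\Delta$.*

*If $\varepsilon\le\delta/4$, some score with non-crossing ROC curves forces $R=\Omega(1)$ for every $\varepsilon$-fair repair that leaves one group's curve unchanged.*

FROC leaves the lower curve unchanged and builds a separate randomized classifier for each threshold. The last statement applies to any single $\varepsilon$-fair score that realizes its curves.

Full proofs are in Appendix B. The argument has three steps.

*Step 1.* The reserve corrects the operating points at the anchors, and the exchanges correct them at the inner cuts.

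*Step 2.* Any repair either follows the oscillations of the gap between the curves, which gives (a), or covers them with ties, which gives (b).

*Step 3.* We tune the number of blocks, or the parameters $N$ and $\kappa$, to the budget.

## 5 Conclusion

We determined, up to constants, the worst-case cost in reversals, ties and AUC of making a score fair at every threshold. A small movement of ROC curves can require a much larger change in the ranking, and the change is largest when AUC is protected most strictly.

The results are theoretical and assume that the population curves are known. The hard instances have an oscillating gap, and particular scores may be much cheaper to repair. An instance-wise characterization, the sharp constants and the optimal dependence on $\gamma$ remain open.

## Appendix

## A Notation Table

| Notation | Description |
|---|---|
| $\delta,\ \varepsilon$ | Initial and target disparity |
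| $\Delta,\ \theta$ | $\delta-\varepsilon$ and $\Delta/\delta$ |
| $R,\ T,\ L$ | Reversals, ties and AUC loss |
| $r,\ \tau,\ \ell;\ \mu$ | Their budgets; $\min(r,\ell)$ |
| $\bar z,\ f,\ e_a$ | Reference curve, its second coordinate, and deviation of group $a$ |
| $K,\ w,\ \lambda$ | Number of blocks, largest block length, and exposure |
| $\rho$ | Reserve probability |

## B Theoretical Results

### B.1 Proof of Lemma 3.1

**Part 1.** We use a randomly shifted grid. Take the anchors $0$, $1$ and $t_i=(\omega+i)/k$ for $0\le i<k$, with $\omega$ uniform in $(0,1)$. The sum $\frac1k\sum_if(t_i)$ has expectation $\int f$, so it is at least $\int f$ for some $\omega$.

The integral of $P$ differs from this sum only in the weights of $t_0$ and $t_{k-1}$. Each of these weights changes by at most $1/(2k)$, and $|f|\le1/k$ at both points. Hence $\int P\ge\int f-1/k^2$.

**Part 2.** Use $k$ equal blocks and treat each block $B$ separately. Sample $f$ on a finite grid of mesh at most $\lambda$ that contains both ends of $B$. Let $g$ be the least concave majorant of the samples and $E$ its set of vertices. Then $g\ge f-\lambda$, and $g=f$ on $E$.

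Call a subset of $E$ *admissible* if it contains both ends and all its other points have height at least $\lambda$ relative to their neighbours in the subset. The two ends alone are admissible. Choose an admissible subset whose interpolant $P$ has the largest integral. Let $w_i$ be its cell lengths, with $w_i=0$ for indices outside the block, and let $S_i$ be the maximum of $g-P$ on cell $i$. We claim that
$$S_iw_i\le\lambda(w_{i-1}+w_i+w_{i+1}).\tag{2}$$

This is clear if $S_i\le\lambda$. Otherwise, insert a point $Q\in E$ at which the maximum is attained. It has height $S_i$, and the integral rises by $S_iw_i/2$. Among the old points, only $u_{i-1}$ and $u_i$ can change height. Delete each of them that is not an end of $B$ and now has height below $\lambda$. The two deletions cost at most $\lambda(Q-u_{i-2})/2$ and $\lambda(u_{i+1}-Q)/2$, respectively.

Since $g$ is concave, deleting a point never lowers the height of another. The new subset is therefore admissible, and maximality gives (2). Summing (2) gives $\int_B(g-P)\le3\lambda|B|$, and so $\int_B(f-P)\le4\lambda|B|$. ∎

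### B.2 Proof of Theorem 4.1

**The reserve is well defined.** Write $d_j=\langle d_u,d_v\rangle$, so that $|d_u|,|d_v|\le\Delta$. Solving the linear system gives
$$d_j^+=d_u+(1-u^*)\,d_v/v^*,\qquad d_j^-=d_u-u^*d_v/v^* .$$
Thus $|d_j^\pm|\le3\Delta/\gamma=\rho/K$, and $\pi_j^\pm\ge0$. Since $\sum_jd_j=0$, we have $\sum_j\pi_j^\pm=1$. The reserve contributes the vector $\langle\rho/K,0\rangle+d_j$ to block $j$.

**The exchanges are well defined.** Let $u_i$ be an inner cut, and let $\sigma\in[-1,1]$ be the slope of the chord joining its neighbours on the reference curve. On that curve, the functional $v-\sigma u$ is larger at $u_i$ than at either neighbour by at least $\lambda$. Replacing $\bar z$ by $z_a$ changes each value by at most $\delta$, so the margin remains at least $\lambda/2$.

It follows that $g_i=\langle m,mp\rangle$ and $g_{i+1}=\langle m',m'p'\rangle$, where $m,m'>0$, $|p|,|p'|\le1$ and
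$$m(p-\sigma)\ge\lambda/2,\qquad m'(\sigma-p')\ge\lambda/2 .$$
In particular, $m(p-p')$ and $m'(p-p')$ are both at least $\lambda/2$.

Write $c_i=\langle c_u,c_v\rangle$. Then $|c_u|\le\Delta$ and $-3\Delta\le c_v\le-\Delta$, and
$$\alpha_i=\frac{pc_u-c_v}{m'(p-p')},\qquad\beta_i=\frac{p'c_u-c_v}{m(p-p')} .$$
Both lie in $[0,8\Delta/\lambda]$. A person outside the reserve therefore changes grade with probability at most $16\Delta/\lambda\le1$, and never leaves their block.

**Fairness.** Let cell $i$ lie in block $j$. Put $\chi_i=1$ if $u_i$ is inner and $\chi_i=0$ otherwise. In group $a$, the event $\{\text{grade}\le i\}$ has vector
$$\begin{aligned}Z_a(i)&=(1-\rho)\big[z_a(u_i)+c_i-\theta e_a(b_j)\big]+\langle\rho j/K,0\rangle\\&=(1-\rho)\big[\bar z(u_i)+(1-\theta)e_a(u_i)-\chi_i\langle0,2\Delta\rangle\big]+\langle\rho j/K,0\rangle .\end{aligned}\tag{3}$$
Hence
$$Z_a(i)-Z_b(i)=(1-\rho)(1-\theta)\big(z_a(u_i)-z_b(u_i)\big),$$
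which has norm at most $(1-\theta)\delta=\varepsilon$.

**AUC loss.** By (3),
$$\|Z_a(i)-\bar z(u_i)\|_1\le\delta+4\Delta+2\rho.\tag{4}$$
Apply Lemma 2.1 to the two polygons with these vertices, and also to $z_a$ and $\bar z$. The area of the reference curve minus that of its polygon is $2\int(f-P)$. The bound on $L$ follows.

**Ties and reversals.** A tied pair either contains a reserve member or lies in one block. By (1), $T\le2\rho+2w+2\delta$.

A reversed pair either contains a reserve member, or lies in one block and contains someone who changed grade. Hence
$$R\le2\rho+2\cdot\frac{16\Delta}{\lambda}(2w+2\delta)=O(\rho+w\Delta/\lambda),$$
where we used $\Delta\delta/\lambda\le\Delta\le\rho$. ∎

### B.3 Proof of Theorem 4.2

Step 1 uses the reserve probability $\rho=3k\delta/\gamma\le1$. By Theorem 4.1, it produces an exactly fair score with AUC loss $O(k\delta)$. The vector $\zeta(u)$ of $\{V\le u\}$ is the linear interpolant of that score's operating points, so it is the same in every group.

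The final curve of group $a$ is $(1-\theta)z_a+\theta\zeta$. Its disparity is at most $(1-\theta)\delta=\varepsilon$. Neither $U$ nor $V$ has atoms, so $T=0$.

A reversed pair contains someone who uses $V$. Moreover, either some member who uses $V$ is in the reserve, or both members lie in the same block. Therefore
$$R\le2\theta\rho+2\theta(2/k+2\delta)=O(\theta/k+k\Delta).$$

The area $\mathcal A(z)=\int y\,dx$ is a quadratic form in $z$. With $D=\zeta-z_a$,
$$\mathcal A\big((1-\theta)z_a+\theta\zeta\big)=(1-\theta)\mathcal A(z_a)+\theta\mathcal A(\zeta)-\theta(1-\theta)\mathcal A(D).$$
The curve $D=\langle D_u,D_v\rangle$ starts and ends at $0$, so $\mathcal A(D)=-2\int D_u\,dD_v$.

By (4), the first coordinate of $\zeta(u)$ is within $O(k\delta)$ of $u$. The same is true of $z_a(u)$, so $|D_u|=O(k\delta)$. The total variation of $D_v$ is at most $2$, and thus $|\mathcal A(D)|=O(k\delta)$. Since $\mathcal A(z_a)-\mathcal A(\zeta)\le O(k\delta)$, we get $L=O(\theta k\delta)=O(k\Delta)$. ∎

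### B.4 Proof of Theorem 4.3

**The instance.** Fix a $C^2$ function $\Psi$ of period $10$ with $|\Psi|\le1$, which vanishes near $0$, equals $1$ on $[1,4]$ and equals $-1$ on $[6,9]$. Put $C_0=3200\max|\Psi''|$, and note that $\max|\Psi''|\ge2$. Let
$$M=[\tfrac14,\tfrac34],\qquad J=[\tfrac38,\tfrac58],\qquad\eta=\frac1{40N}.$$
Define $\psi(x)=\Psi\big((x-\frac38)/\eta\big)$ on $J$, and $\psi=0$ elsewhere. Then $J$ consists of $N$ periods. Each period contains a *high plateau* and a *low plateau*, both of length $3\eta$. The condition on $\kappa$ gives $\delta|\psi''|\le\kappa/2$ and $\eta\ge\delta$.

There is one feature $X\in[0,1]$, and $s=1-X$. Both groups have base rate $1/2$. Among negatives, $X$ is uniform. Among positives of group $a\in\{0,1\}$, it has density $\varphi_a$, where
$$\varphi_0(x)=\begin{cases}3,&x<\frac14,\\ \frac12+\kappa(\frac12-x),&x\in M,\\0,&x>\frac34,\end{cases}\qquad\qquad\varphi_1=\varphi_0+\delta\psi'.$$
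On $M$ we have $-3\kappa/2\le\varphi_a'\le-\kappa/2$ and $\frac14\le\varphi_a\le\frac34$. Each $\varphi_a$ is therefore nonincreasing on $[0,1]$.

The ROC curves $F_a(x)=\int_0^x\varphi_a$ are concave, and $F_1=F_0+\delta\psi$. Both pass through $(\frac14,\frac34)$ and $(\frac34,1)$, so both have area at least $25/32$. The false positive rates of the groups agree at every threshold. Hence $s\in\mathcal S_\delta$.

**Breaking ties.** Let $h$ be an $\varepsilon$-fair repair. Fix a group $a$. Until stated otherwise, probabilities refer to its negative members. Order them by decreasing $h$, break ties by increasing $X$, and let $V$ be the resulting rank, which is uniform on $[0,1]$.

The repair does not see $Y$. So the law of $(X,\xi)$ among positives has density $\varphi_a(X)$ relative to its law among negatives. The ROC curve of this ordering is therefore
$$G_a(x)=\mathbb E\big[\varphi_a(X)\mathbf 1\{V\le x\}\big].$$
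Put $D_a=F_a-G_a$. Since $\varphi_a$ is nonincreasing, $D_a\ge0$.

Each atom $t$ of $h$ gives an open *tie interval* $\big(\mathbb P(h>t),\mathbb P(h\ge t)\big)$, on which $G_a$ is concave. The ROC curve $\widehat G_a$ of $h$ replaces $G_a$ by its chord on every tie interval. Hence
$$\widehat G_a\le G_a\le F_a,\qquad\int D_a\le\int(F_a-\widehat G_a)\le L.\tag{5}$$

**Bounding the variation of $D_a$.** For an independent copy $(X',V')$,
$$X-V=\mathbb E\big[\mathbf 1\{X'<X\}-\mathbf 1\{V'<V\}\ \big|\ X,V\big].$$
The two indicators differ only when $h$ strictly reverses the pair. A quarter of the group's pairs consist of two negatives, so
$$\mathbb E|X-V|\le4R.\tag{6}$$
This is a continuous form of the Diaconis–Graham comparison between Spearman's footrule and Kendall's distance [11].

Let $\nu=\mathbb P(V\in J,\ X\notin M)$. On this event $|X-V|\ge1/8$, so $\nu\le32R$. Since $X$ and $V$ have the same law,
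$$\int D_a=\mathbb E\big[\varphi_a(X)(V-X)\big]=\mathbb E\big[F_a(X)+\varphi_a(X)(V-X)-F_a(V)\big].$$
The last integrand is nonnegative by concavity. When $V\in J$, it is at least $\frac94\cdot\frac18$ if $X<\frac14$, and at least $\frac14\cdot\frac18$ if $X>\frac34$. By (5), $\nu\le32L$.

Almost everywhere, $D_a'(x)=\mathbb E[\varphi_a(V)-\varphi_a(X)\mid V=x]$. Splitting according to whether $X\in M$ gives
$$\int_J|D_a'|\le\frac{3\kappa}2\,\mathbb E|X-V|+3\nu\le6\kappa R+96\min(R,L).\tag{7}$$

**What fairness requires.** Call $x$ a *stop* if it lies in no tie interval of group 1. A stop $x$ on a plateau is the group-1 false positive rate of some rule $h\ge t$ or $h>t$. Let $x'$ be the group-0 false positive rate of the same rule. Then
$$|x-x'|+|G_1(x)-G_0(x')|\le\varepsilon .$$
Since $\varepsilon<\eta$, the point $x'$ lies in the same period as $x$. Since $F_0$ is 1-Lipschitz on $M$,
$$\big|\delta\psi(x)-D_1(x)+D_0(x')\big|=\big|G_1(x)-G_0(x')+F_0(x')-F_0(x)\big|\le\varepsilon.\tag{8}$$

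Call a period *resolved* if both of its plateaus contain a stop. Subtracting the two instances of (8) shows that
$$\int\big(|D_0'|+|D_1'|\big)\ge2\Delta$$
over each resolved period. If at least $N/2$ periods are resolved, (7) gives alternative (a).

Otherwise, at least $N/2$ plateaus contain no stop, and each lies inside a tie interval of group 1. Counting tied pairs of negatives gives
$$T\ge\frac14\cdot\frac N2\,(3\eta)^2 .$$
On each such plateau, $\widehat G_1$ is linear and lies below $F_1$, while $F_1''=-\kappa$. The area between them is at least $\kappa(3\eta)^3/12$. By (5),
$$L\ge\frac N2\cdot\frac{\kappa(3\eta)^3}{12}.$$
These two bounds give alternative (b) with $c_0=1/60000$.

**The bound on $L$.** Fairness also holds along the filled jumps. So for every $x$ on a high plateau there is $x'\in M$ with $|x-x'|+|\widehat G_1(x)-\widehat G_0(x')|\le\varepsilon$. Since $\widehat G_0\le F_0$, this gives
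$$\widehat G_1(x)\le F_0(x)+\varepsilon=F_1(x)-\Delta .$$
The high plateaus have total length $3/40$, so $L\ge3\Delta/40$.

**Non-crossing curves.** Choose instead $0\le\Psi\le1$, with $\Psi=0$ on $[6,9]$, and take $C_0$ large enough for both choices. Then $F_1\ge F_0$. When $\varepsilon\le\delta/4$, each resolved period contributes at least $\delta-2\varepsilon\ge\Delta/2$ in place of $2\Delta$. The rest of the proof is unchanged. ∎

### B.5 Proof of Theorem 4.4

Take $\delta_0\le\min(\gamma/6,\,1/C_0)$ and $\ell_0=c_0/2$.

**Part 1.** Suppose (I) holds. Apply Theorem 4.2 with
$$k=\big\lfloor\min\big(\mu/\Delta,\ \gamma/(3\delta)\big)\big\rfloor\ge1 .$$
Then $k\Delta\le\mu$ and $\theta/k=O(\theta\Delta/\mu+\Delta)=O(r)$. This gives $R=O(r)$, $T=0$ and $L=O(\ell)$.

Suppose (II) holds and (I) fails. Then $\mu^2\le r\mu<\theta\Delta$, so $\mu<\theta$ and $\mu^2<\Delta$. Hence
$$\tau\ge\Delta/\mu\ge\max(\delta,\mu).$$
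Take $k=\lfloor\min(\mu/\Delta,\ \gamma/(6\Delta))\rfloor\ge1$. For either layout of Lemma 3.1, we have $\rho\le1$, $\rho=O(\mu)$ and $w\le1/k=O(\Delta/\mu)$. Theorem 4.1 then gives $T=O(\tau)$. Also, (II) says that $\Delta^2/\mu^2\le\max(r,\ell)$.

- If $r\le\ell$, use layout 1. Then $R=O(\mu)=O(r)$ and $L=O(\Delta^2/\mu^2+\mu+\delta)=O(\ell)$.
- If $\ell<r$, use layout 2 with $\lambda=16\ell\ge16\delta$. Then $L=O(\ell)$ and $R=O(\mu+\Delta^2/\mu^2)=O(r)$.

**Part 2.** Let $(r,\tau,\ell)$ be sufficient with $\ell\le\ell_0$. Apply Theorem 4.3 with $N=\kappa=1$. Alternative (b) is excluded, so $r\ge\Delta/204$. Since also $\ell\ge3\Delta/40$, we have $\mu\ge\Delta/204$.

Now take $N=\lceil384\mu/\Delta\rceil$. Then $N=\Theta(\mu/\Delta)$ and $192\mu\le N\Delta/2$. For every $\kappa\in[C_0\delta N^2,1]$, Theorem 4.3 gives
$$r\ge\frac{N\Delta}{24\kappa}\qquad\text{or}\qquad\Big(\tau\ge\frac{c_0}N\ \text{ and }\ \ell\ge\frac{c_0\kappa}{N^2}\Big).\tag{9}$$

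If $C_0\delta N^2>1$, then $r\mu\ge\mu^2\gtrsim\Delta^2/\delta$, which is (I) up to a constant. Otherwise use $\kappa=C_0\delta N^2$ in (9). The first alternative again gives $r\mu\gtrsim\Delta^2/\delta$. The second gives $\tau\mu\gtrsim\Delta$ and $\ell\ge c_0C_0\delta$.

In this last case it remains to show that $r\ell\mu\gtrsim\Delta^2$. Put $\kappa=2\ell N^2/c_0$, which is at least $C_0\delta N^2$.

- If $\kappa>1$, then $\ell\gtrsim\Delta^2/\mu^2$, and so $r\ell\mu\ge\ell\mu^2\gtrsim\Delta^2$.
- If $\kappa\le1$, the second alternative of (9) would give $\ell\ge2\ell$. So the first holds, and $r\gtrsim\Delta/(\ell N)\gtrsim\Delta^2/(\ell\mu)$.

Multiplying the budget by a large enough constant makes it adequate. ∎

### B.6 Proofs of the Corollaries

**Corollary 4.5.** The budget $r=\ell=\Delta/\sqrt\delta$, $\tau=0$ is adequate. For the lower bound, apply Theorem 4.3 with $\kappa=1$ and $N=\lfloor(C_0\delta)^{-1/2}\rfloor$. Either $R\ge N\Delta/204\gtrsim\Delta/\sqrt\delta$, or $T\gtrsim\sqrt\delta\ge\Delta/\sqrt\delta$.

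For the last claim, (II) is impossible when $\tau=0$, and $\ell\le\sqrt\delta\le\ell_0$ for small $\delta$. So Theorem 4.4(2) forces $r\ell\ge r\mu\gtrsim\Delta^2/\delta$. Conversely, the budget $\big(C\Delta^2/(\delta\ell),\,0,\,\ell/C\big)$ is adequate. ∎

**Corollary 4.6.** Use Theorem 4.1 with layout 1 and $k=\lceil\delta^{-1/3}\rceil$. This gives $k+1$ grades and $R,L=O(\delta^{2/3})$.

Conversely, consider a sufficient budget with $r=\ell=O(\delta^{2/3})$. For small $\delta$, condition (I) fails even after scaling by $C$. So (II) gives $r^3\gtrsim\delta^2$ and $\tau\gtrsim\delta/r\gtrsim\delta^{1/3}$. ∎

**Corollary 4.7.** Apply Theorem 4.3 with $N=\lceil1536c_1\rceil$ and $\kappa=C_1\delta N^2$, where $C_1=\max(C_0,\,2c_1/c_0)$. For small $\delta$ we have $\kappa\le1$. Alternative (b) would give $L\ge2c_1\delta$, so it is excluded.

Since $192c_1\Delta\le N\Delta/8$, either version of (a) gives $12\kappa R\ge N\Delta/8$. Thus
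$$R\ge\frac{\theta}{96\,C_1N}.$$

Finally, suppose $\varepsilon\le\delta/4$ and the repair leaves one group's curve unchanged. Lemma 2.1, applied before and after the repair, gives $L\le2\delta+2\varepsilon\le6\Delta$. The bound above with $c_1=6$, on the non-crossing instance, gives $R=\Omega(1)$. ∎
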